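# Distributed Learning with Independent Random Features: Optimal Rates with Nearly Minimal Local Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing optimal rates for distributed ridge regression with random features give all machines the same features. For smooth targets, the required number is polynomially larger than the effective dimension. In this paper, each machine draws its own features and removes the bias of its local solution before a single averaging step. Let $r$, $\gamma$ and $\alpha$ be the regularity, capacity and compatibility exponents. We prove that, with enough machines, $N^{\alpha/(2r+\gamma)}\log^2N$ features per machine attain the rate $N^{-2r/(2r+\gamma)}$ for every $r>0$. This is a polynomial saving for $r>1/2$, and it removes saturation at $r=1$. With unlabeled inputs, the guarantee extends to one labeled example per machine and to the whole non-attainable case. Finally, we show that no averaging scheme that accesses the kernel through sampled features can lower this budget by more than logarithmic factors.

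## 1 Introduction

Kernel ridge regression (KRR) has optimal statistical guarantees, but solving it exactly is too expensive on large samples. Divide-and-conquer [23] reduces the number of examples handled by one machine, and random features [17] reduce the dimension in which it works. The cost of their combination is governed by the number of partitions $m$ and the number of features $M$ on a machine.

The theory asks how large $m$ and how small $M$ can be without losing the minimax rate [2, 3]. Rudi and Rosasco [18] gave sufficient feature budgets when the target lies in the reproducing kernel Hilbert space (RKHS). Lin and Cevher [10] and Liu, Liu and Wang [11] enlarged the admissible number of partitions. Li, Liu and Wang [9] combined these directions and reached part of the non-attainable case $r<1/2$. With unlabeled data, their final theorem covers $r\le1$, $2r+2\gamma\ge1$ and $m\lesssim N^{(2r+2\gamma-1)/(2r+\gamma)}$. Later work treats spectral filters [14] and embedding conditions [20], with the same feature budgets for $r\le 1$.

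In these results, adding machines does not reduce $M$. For ordinary ridge regression with one set of features, the smallest of these budgets is already tight in the model of [6]. Independent features on different machines would average out the variance of feature sampling. However, a ridge solution is nonlinear in its features and its inputs, and the resulting bias survives averaging. *How many features does a single machine really need?*

We answer this question up to logarithmic factors. We first show that unlabeled data remove every restriction on $m$ for the estimator of [9]. We then construct a local solver whose bias is negligible with respect to both feature sampling and input sampling. Last, we prove matching lower bounds. All proofs are in the appendix.

### 1.1 Our Contributions

- **Fewer features per machine.** For $r\in[1/2,1]$, the budget falls from $N^{\frac{\alpha+(2r-1)(1+\gamma-\alpha)}{2r+\gamma}}$ to $N^{\frac{\alpha}{2r+\gamma}}\log^2N$. This needs no new assumption, no unlabeled data and only one round of communication.
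- **All regularities and all numbers of partitions.** With unlabeled data, the optimal rate holds for every $r>0$ and every $m\le N$. The labels need only a bounded conditional second moment.
- **Lower bounds.** Every averaging scheme based on sampled features needs $M\gtrsim N^{\frac{\alpha}{2r+\gamma}}/\log N$. For $r\ge1/2$, our number of inputs per machine is also minimal up to logarithms.
- **Technique.** We regard inputs and features as samples from a single measure, so that ridge regression becomes a skew-symmetric linear equation. One iteration then contracts both sampling biases in the same norm.

## 2 Distributed Learning with Random Features

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Each of $m$ machines holds $n=N/m$ labeled examples and $n^*-n\ge0$ unlabeled inputs, all independent. The supervised setting is $n^*=n$.

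### 2.1 Kernel Ridge Regression (KRR)

For a probability space $(\Omega,\pi)$, consider the kernel and integral operator
$$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),\qquad Lg=\int K(\cdot,x)g(x)\,d\rho_X(x).$$
The population KRR solution is $f_\lambda=L(L+\lambda I)^{-1}f_\rho$.

### 2.2 Distributed KRR with Common Features (DKRR-RF)

Draw $\omega_1,\dots,\omega_M$ from $\pi$ once, and set $\phi_M(x)=M^{-1/2}(\psi(x,\omega_i))_{i\le M}$. A machine whose first $n$ inputs are labeled returns
$$\widehat f_j(x)=\phi_M(x)^\top(\widehat C_M+\lambda I)^{-1}\frac1n\sum_{i=1}^ny_i\phi_M(x_i),\qquad \widehat C_M=\frac1{n^*}\sum_{i=1}^{n^*}\phi_M(x_i)\phi_M(x_i)^\top .$$
The average $\widehat f^{\rm com}=\frac1m\sum_j\widehat f_j$ is the estimator of [9]. This use of unlabeled data comes from [4].

### 2.3 Debiased Distributed KRR with Independent Features

Now every machine draws its own $M$ features. It keeps $n_1=\lceil n/2\rceil$ labeled examples and uses the other $U=n^*-n_1$ inputs without labels. Set
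$$T=\lceil\log_2N\rceil,\qquad \varrho_t=\frac1{4T}+2^{t-T-3},\qquad k_t=\lfloor\varrho_tU\rfloor,\qquad M_t=\lfloor\varrho_tM\rfloor .$$
Round $t\le T$ takes two unused batches of $k_t$ inputs, with empirical measures $\mu_t,\mu_t'$. It also takes two unused batches of $M_t$ features, with empirical measures $\pi_t,\pi_t'$. This is possible because $\sum_t\varrho_t\le1/2$.

Starting from $f_0=0$ and $w_0=0$, define $f_t:\mathcal X\to\mathbb R$ and $w_t:\Omega\to\mathbb R$ by
$$
\begin{aligned}
f_t(x)&=\int\psi(x,\cdot)(w_t-w_{t-1})\,d\pi_t+\int\psi(x,\cdot)\,w_{t-1}\,d\pi_t',\\
\lambda w_t(\omega)&=\frac1{n_1}\sum_{i=1}^{n_1}y_i\psi(x_i,\omega)-\int\psi(\cdot,\omega)(f_t-f_{t-1})\,d\mu_t-\int\psi(\cdot,\omega)\,f_{t-1}\,d\mu_t'.
\end{aligned}\tag{1}
$$
Substituting the first line into the second gives a ridge system for the values of $w_t$ on the batch $\pi_t$. Its matrix is $\lambda I+\Psi^\top\Psi/(k_tM_t)$, where $\Psi$ holds the values of $\psi$ on the batches $\mu_t$ and $\pi_t$. Denote the final function $f_T$ on machine $j$ by $\widehat f_{j,\lambda}$.

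With $q=\lceil r\rceil$, where $r$ is the regularity exponent defined below, the global estimator is
$$\widehat f^{\rm ind}=\frac1m\sum_{j=1}^m\sum_{i=1}^qb_i\,\widehat f_{j,\lambda/i},\qquad b_i=\prod_{l\le q,\ l\ne i}\frac{i}{i-l}.\tag{2}$$
The $q$ runs use the same batches, and for $r\le1$ there is only one run. A machine performs $\mathcal O(qn^*M^2)$ operations and returns a linear combination of at most $M$ features. It never evaluates $K$.

## 3 Theoretical Assessment

The excess squared-loss risk of $f$ equals $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. Expectations are over both data and features.

### 3.1 Assumptions

We take $L^2(\rho_X)$ and $L^2(\pi)$ to be separable.

**Assumption 1 (Bounded features).** The function $\psi$ is measurable and $|\psi|\le\kappa$, with $\kappa\ge1$.

**Assumption 2 (Second moment).** $\mathbb E[y^2\mid x]\le\sigma^2$. In particular, $|f_\rho|\le\sigma$.

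**Assumption 3 (Capacity).** $\mathcal N(t):=\operatorname{Tr}\big(L(L+tI)^{-1}\big)\le Q^2t^{-\gamma}$ for all $t>0$, with $\gamma\in[0,1]$.

**Assumption 4 (Regularity).** $f_\rho=L^rg$, with $r>0$ and $\|g\|_\rho\le R$.

**Assumption 5 (Compatibility).** $\mathcal N_\infty(t):=\sup_\omega\|(L+tI)^{-1/2}\psi(\cdot,\omega)\|_\rho^2\le Ft^{-\alpha}$ for all $t>0$, with $\alpha\in(0,1]$.

These are the assumptions of [9] with $\alpha>0$, keeping only the second of their moment conditions. Assumption 5 always holds with $\alpha=1$ and $F=\kappa^2$, and leverage-based sampling aims at $\alpha=\gamma$ [18]. Since $\mathcal N\le\mathcal N_\infty$, we may assume $\gamma\le\alpha$. We may also assume $F\ge\kappa^2$.

Throughout the main text, $N\ge3$ and
$$\lambda=N^{-\frac1{2r+\gamma}},\qquad s=\begin{cases}\alpha,&0<r\le1/2,\\ \alpha+(2r-1)(1+\gamma-\alpha),&1/2\le r\le1,\\ 2r-1+\gamma,&r\ge1.\end{cases}$$
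For $r\le1$, the feature budget of [9] is $M\gtrsim\lambda^{-s}$. Constants denoted by $C$ or hidden in $\lesssim$ depend only on $\kappa,\sigma,Q,R,F,r,\gamma,\alpha$.

### 3.2 Any Number of Partitions with Unlabeled Data

We begin with the unmodified estimator.

**Theorem 1.** *Let Assumptions 1–5 hold and let $1\le m\le N$.*

*(a) If $r\le1/2$, $n^*\ge8\kappa^2\lambda^{-1}$ and $M\ge8\alpha^{-1}F\lambda^{-\alpha}$, then*
$$\mathbb E\|\widehat f^{\rm com}-f_\rho\|_\rho^2\le(4\sigma^2Q^2+6R^2)\,N^{-\frac{2r}{2r+\gamma}}.$$

*(b) If $1/2<r\le1$, $n^*\ge C\lambda^{-1}\log N$ and $M\ge C\max\{\lambda^{-s},\lambda^{-\alpha}\log N\}$, then $\mathbb E\|\widehat f^{\rm com}-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}$.*

Thus the conditions $2r+2\gamma\ge1$ and $m\lesssim N^{(2r+2\gamma-1)/(2r+\gamma)}$ in [9, Theorem 4] can both be dropped. The feature budget is still independent of $m$.

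### 3.3 Fewer Features with Independent Sampling

Our main result requires the budget $\lambda^{-s}$ only of all machines together.

**Theorem 2.** *Let Assumptions 1–5 hold with any $r>0$, and let $1\le m\le N$. If*
$$n^*\ge C\,N^{\frac1{2r+\gamma}}\log^2N\qquad\text{and}\qquad M\ge C\,N^{\frac\alpha{2r+\gamma}}\log^2N,$$
*then*
$$\mathbb E\|\widehat f^{\rm ind}-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}\left(1+\frac{N^{\frac s{2r+\gamma}}}{mM}\right).$$

Since $s\le\alpha+(2r-1)_+$, the last factor is bounded once there are enough machines.

**Corollary 1.** *Let Assumptions 1–5 hold. With $M=\lceil CN^{\frac\alpha{2r+\gamma}}\log^2N\rceil$ features per machine, $\widehat f^{\rm ind}$ attains the rate $N^{-\frac{2r}{2r+\gamma}}$ in each of the following cases.*

*(a) There are no unlabeled data, and $N^{\frac{(2r-1)_+}{2r+\gamma}}\le m\le N^{\frac{2r+\gamma-1}{2r+\gamma}}/(C\log^2N)$.*

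*(b) Each machine has $n^*\ge CN^{\frac1{2r+\gamma}}\log^2N$ inputs, and $N^{\frac{(2r-1)_+}{2r+\gamma}}\le m\le N$.*

The range in (a) is nonempty for large $N$ whenever $\gamma>0$ and $2r+\gamma>1$. For example, take $r=1$ and ignore logarithms. The local budget falls from $N^{2/3}$ to $N^{1/3}$ when $\gamma=\alpha=1$, and from $N^{3/5}$ to $N^{1/5}$ when $\gamma=\alpha=1/2$.

**Remark 1.** The saving concerns the dimension of each local problem and the length of each message. The averaged predictor contains up to $mM$ features, so we claim no saving in total prediction cost. Our bounds are in expectation, and Corollary 1(a) allows a factor $\log^2N$ fewer partitions than [9, Theorem 3].

### 3.4 Lower Bounds on the Local Budgets

In an *averaging scheme*, the machines work independently and the server returns the mean of their outputs. Each machine sees its $n^*$ inputs, its labels and $M$ features drawn from $\pi$, and it outputs a linear combination of those features. The rule for the coefficients may be nonlinear, randomized and different on each machine. It may depend on $\psi$ and on the parameters in the assumptions, but it has no other access to $\rho$ or $\pi$. Estimator (2) is such a scheme.

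**Theorem 3.** *Fix $r,\gamma,\alpha$ and put $D=\log(3m)$. For an averaging scheme, let $\mathfrak R$ be the supremum of its expected excess risk over problems satisfying Assumptions 1–5 with $\kappa=\sigma=Q=R=F=1$. Then*

*(a) $\mathfrak R\ge\frac1{16}\big(20D(M+5D)\big)^{-2r/\alpha}$ for every $r>0$;*

*(b) $\mathfrak R\ge\frac1{16}\big(20D(n^*+5D)\big)^{-2r}$ for every $r\ge1/2$. This part also holds with common features.*

For $m\le N$, the optimal rate therefore forces $M\gtrsim N^{\frac\alpha{2r+\gamma}}/\log N$. When $r\ge1/2$, it also forces $n^*\gtrsim N^{\frac1{2r+\gamma}}/\log N$. Corollary 1 meets both bounds simultaneously, within a factor $\log^3N$.

## 4 Compared with Related Work

The table lists sufficient conditions for the optimal rate, without logarithms. Here $\alpha_0$ is the embedding index, which enters [20] through an additional assumption that we do not use.

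| Result | Regularity | Partitions | Features per machine |
|---|---|---|---|
| Rudi and Rosasco [18] | $1/2\le r\le1$ | $1$ | $\lambda^{-s}$ |
| [9, Theorem 3] | $r\le1$, $2r+\gamma\ge1$ | up to $N\lambda$ | $\lambda^{-s}$ |
| [9, Theorem 4], unlabeled data | $r\le1$, $2r+2\gamma\ge1$ | up to $N\lambda^{1-\gamma}$ | $\lambda^{-s}$ |
| Nguyen and Mücke [14], $\alpha=1$ | $2r+\gamma>1$ | $1$ | $\lambda^{-s}$ if $r\le1$; $\lambda^{-2r}$ if $r>1$ |
| Wang [20] | $r\le1$, $2r+\gamma>\alpha_0$ | $1$ | $\lambda^{-s}$ |
| **Corollary 1(a)** | $2r+\gamma>1$, $\gamma>0$ | $\lambda^{-(2r-1)_+}$ to $N\lambda$ | $\lambda^{-\alpha}$ |
| **Corollary 1(b)**, unlabeled data | $r>0$ | $\lambda^{-(2r-1)_+}$ to $N$ | $\lambda^{-\alpha}$ |

### 4.1 Feature Budget from $\lambda^{-s}$ to $\lambda^{-\alpha}$

Under a concentration assumption on the eigenfunctions, Defilippis, Loureiro and Misiakiewicz [6] show that ordinary random feature ridge regression needs $\lambda^{-(2r-1+\gamma)}$ features for $r\in[1/2,1]$. When $\alpha=\gamma$, Corollary 1 goes below this threshold on every machine, down to the effective dimension.

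Several ideas behind (1) and (2) have precedents.

- Refinement with a freshly sampled preconditioner appears in the iterative Hessian sketch [15].
- Sampling on both sides appears in doubly stochastic gradient [5] and primal–dual [21] methods.
- The bias of averaged Gaussian features is studied in [8], and corrections for sketched ridge problems in [7, 12].
- The weights $b_i$ perform Richardson extrapolation in $\lambda$, as in [1].

The new ingredient is a contraction for both sampling biases, with batch sizes set by the maximal leverage scores. It uses neither exact gradients nor a distributional model for the features.

### 4.2 Applicable Area from $2r+2\gamma\ge1$ to $r>0$

The restriction in [9] comes from the term $1/(n\sqrt\lambda)$ in a Bernstein bound applied on each machine. Averaging needs only a second moment, which has no such term. Theorem 1(a) combines this observation with the leave-one-out argument of [13, 22].

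For $\alpha=1$, our requirement on $n^*$ has the same exponent as in [9, Theorem 4]. For $\alpha<1$, that theorem allows $n^*\asymp\lambda^{-\max\{\alpha,1-\gamma\}}$. When $r\ge1/2$ and $0<\gamma\le\alpha<1$, Theorem 3(b) shows that this is too small for a uniform bound in expectation. The discrepancy arises in [9, Lemma 9], which bounds the leverage of an input by $\mathcal N_\infty(\lambda)$, a supremum over features. Our proofs use no result of [9].

## 5 Conclusion

With independent features and local debiasing, distributed kernel regression needs $N^{\alpha/(2r+\gamma)}$ features per machine, up to logarithms. This budget is necessary for averaging schemes, and it is sufficient at every regularity given enough machines and inputs. Unlabeled data remove the upper limit on the number of partitions. The exact logarithmic factors, and the minimal number of inputs per machine for $r<1/2$, are not determined here.

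## A Proofs

We write $\rho$ for $\rho_X$, $\|\cdot\|_\theta$ for the norm of $L^2(\theta)$, and $B_\lambda=B+\lambda I$ for an operator $B$. The measure with density $h$ with respect to $\theta$ is $h\theta$, and $|\xi|$ is the total variation norm of a signed measure $\xi$. In Sections A.1–A.3, $\lambda\in(0,1]$ is arbitrary. Put
$$\Lambda_X=\kappa^2/\lambda\ge1,\qquad\Lambda_\Omega=F\lambda^{-\alpha}\ge1 .$$

### A.1 Definitions of Linear Operators

Let $\mathcal Z$ be the disjoint union of $\mathcal X$ and $\Omega$, with the measure $\tau=\rho+\pi$. A function on $\mathcal Z$ is a pair $(f,v)$ of functions on $\mathcal X$ and $\Omega$. Define a kernel on $\mathcal Z$ by
$$J(\omega,x)=-J(x,\omega)=\psi(x,\omega)/\sqrt\lambda,$$
with $J=0$ on $\mathcal X^2$ and on $\Omega^2$. For a finite signed measure $\xi$, let $J\xi=\int J(\cdot,z)\,d\xi(z)$. Then $|J|\le\sqrt{\Lambda_X}$, and antisymmetry gives
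$$\int J\xi\,d\xi'=-\int J\xi'\,d\xi.\tag{3}$$

**Lemma 1.** *For a finite positive measure $\theta$ and a finite signed measure $\xi$, the equation $\zeta=J(\xi-\zeta\theta)$ has a unique bounded solution $\zeta=\mathcal R_\theta\xi$. It satisfies $\mathcal R_\theta\xi=\int\mathcal R_\theta\delta_z\,d\xi(z)$ and the following.*

*(i) $\|\zeta\|_\theta^2=\int\zeta\,d\xi$. In particular, $\|\mathcal R_\theta(h\theta)\|_\theta\le\|h\|_\theta$.*

*(ii) $\zeta=\mathcal R_{\theta'}\big(\xi+\zeta(\theta'-\theta)\big)$ for every finite positive measure $\theta'$.*

*(iii) If $\theta(\mathcal Z)=2$, then $\|\zeta\|_\infty\le3\Lambda_X|\xi|$.*

*Proof.* By (3), the operator $J_\theta:h\mapsto J(h\theta)$ is skew-adjoint on $L^2(\theta)$. Hence $I+J_\theta$ has an inverse of norm at most one. This determines $\zeta=(I+J_\theta)^{-1}J\xi$ in $L^2(\theta)$, and the equation then determines $\zeta$ everywhere. Both steps are bounded and linear, which gives the integral representation.

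By (3), $\int\zeta\,d(\xi-\zeta\theta)=0$, which is (i). Part (ii) follows from uniqueness. For (iii), we have $\int|\zeta|\,d\theta\le\sqrt2\|J\xi\|_\theta\le2\sqrt{\Lambda_X}|\xi|$. Therefore $\|\zeta\|_\infty\le(\sqrt{\Lambda_X}+2\Lambda_X)|\xi|$. ∎

Define $A:L^2(\pi)\to L^2(\rho)$ by $Aw=\int\psi(\cdot,\omega)w(\omega)\,d\pi$, so that $L=AA^*$. Set $\nu=f_\rho\rho$ and $\zeta_*=\mathcal R_\tau\nu$. The components of $\zeta_*$ solve $f=\lambda^{-1/2}Av$ and $v=\lambda^{-1/2}A^*(f_\rho-f)$. Together with Lemma 1(i), this gives
$$\zeta_*=(f_\lambda,v_\lambda),\qquad v_\lambda=\sqrt\lambda\,A^*L_\lambda^{-1}f_\rho,\qquad\|\zeta_*\|_\tau\le\sigma.\tag{4}$$

Define the leverage $\ell(z)=(\mathcal R_\tau\delta_z)(z)$, which equals $\|\mathcal R_\tau\delta_z\|_\tau^2$ by Lemma 1(i). The $\mathcal X$-component of $\mathcal R_\tau\delta_\omega$ is $-\sqrt\lambda L_\lambda^{-1}\psi(\cdot,\omega)$. The $\Omega$-component of $\mathcal R_\tau\delta_x$ is $\sqrt\lambda(A^*A)_\lambda^{-1}\psi(x,\cdot)$. Consequently,
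$$\ell(\omega)=\|L_\lambda^{-1/2}\psi(\cdot,\omega)\|_\rho^2\le\Lambda_\Omega,\qquad\ell(x)=\|(A^*A)_\lambda^{-1/2}\psi(x,\cdot)\|_\pi^2\le\Lambda_X,\qquad\int\ell\,d\rho=\int\ell\,d\pi=\mathcal N(\lambda).\tag{5}$$

### A.2 Error Decomposition

On one machine, put
$$\widehat\nu=\frac1{n_1}\sum_{i\le n_1}y_i\delta_{x_i},\qquad\tau_t=\mu_t+\pi_t,\qquad\tau_t'=\mu_t'+\pi_t',\qquad\zeta_t=(f_t,\sqrt\lambda\,w_t),\qquad e_t=\zeta_t-\zeta_*.$$

**Lemma 2.** *For $t\ge1$,*
$$e_t=\underbrace{\mathcal R_{\tau_t}(\widehat\nu-\nu)}_{\text{sample variance}}+\underbrace{\mathcal R_{\tau_t}\big(e_{t-1}(\tau_t-\tau)\big)}_{\text{inherited error}}-\underbrace{\mathcal R_{\tau_t}\big(\zeta_{t-1}(\tau_t'-\tau)\big)}_{\text{batch error}}.\tag{6}$$

*Proof.* Equations (1) read $\zeta_t=J\big(\widehat\nu-(\zeta_t-\zeta_{t-1})\tau_t-\zeta_{t-1}\tau_t'\big)$. Thus $\zeta_t=\mathcal R_{\tau_t}\big(\widehat\nu+\zeta_{t-1}(\tau_t-\tau_t')\big)$. By Lemma 1(ii), $\zeta_*=\mathcal R_{\tau_t}\big(\nu+\zeta_*(\tau_t-\tau)\big)$. Subtract the two identities. ∎

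The three objects $\tau_t$, $\tau_t'$ and $(\widehat\nu,\zeta_{t-1})$ are independent. By Lemma 1(iii), $\|\zeta_t\|_\infty$ is at most a deterministic multiple of $|\widehat\nu|$. Hence all moments used below are finite.

### A.3 Estimate Error Terms

Let $\mu$ and $\widehat\pi$ be the empirical measures of $k$ inputs and $k'$ features, all independent. Write
$$\widehat\tau=\mu+\widehat\pi,\qquad\bar\rho=\rho+\mu,\qquad\bar\pi=\pi+\widehat\pi,\qquad\bar\tau=\tau+\widehat\tau.$$

#### A.3.1 Estimates for the Sampled Resolvent

Let $\mathcal G$ be the event that, for all $a\in L^2(\rho)$ and $b\in L^2(\bar\pi)$,
$$\big|\|J(a\rho)\|_{\widehat\pi}^2-\|J(a\rho)\|_\pi^2\big|\le\tfrac12\big(\|J(a\rho)\|_\pi^2+\|a\|_\rho^2\big),\tag{7}$$
$$\big|\|J(b\bar\pi)\|_\mu^2-\|J(b\bar\pi)\|_\rho^2\big|\le\tfrac12\big(\|J(b\bar\pi)\|_\rho^2+\|b\|_{\bar\pi}^2\big).\tag{8}$$

**Lemma 3.** *On $\mathcal G$, every finite signed measure $\xi$ satisfies $\|\mathcal R_{\widehat\tau}\xi\|_\tau\le115\,\|\mathcal R_\tau\xi\|_{\bar\tau}$.*

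*Proof. Step 1.* We show that every $u=(a,b)\in L^2(\bar\tau)$ satisfies
$$\|J(u\bar\tau)\|_\tau\le\sqrt2\,\|J(u\bar\tau)\|_{\widehat\tau}+7\|u\|_{\bar\tau}.\tag{9}$$
The components of $J(u\bar\tau)$ are $f=J(b\bar\pi)$ and $v=J(a\bar\rho)$. By (8), $\|f\|_\rho\le\sqrt2\|f\|_\mu+\|b\|_{\bar\pi}$.

For $v$, give $L^2(\bar\pi)$ the equivalent Hilbert norm $\|b'\|_\star^2=\|J(b'\bar\pi)\|_\rho^2+\|b'\|_{\bar\pi}^2$. By (8), $\|J(b'\bar\pi)\|_{\bar\rho}\le2\|b'\|_\star$. So (3) gives
$$\Big|\int vb'\,d\bar\pi\Big|=\Big|\int a\,J(b'\bar\pi)\,d\bar\rho\Big|\le2\|a\|_{\bar\rho}\|b'\|_\star .$$
By the Riesz theorem, there is $b_0$ with $\|b_0\|_\star\le2\|a\|_{\bar\rho}$ such that, for all $b'$,
$$\int vb'\,d\bar\pi=\int J(b_0\bar\pi)\,J(b'\bar\pi)\,d\rho+\int b_0b'\,d\bar\pi .$$
Put $a_0=-J(b_0\bar\pi)$. By (3), the last identity says that $v=J(a_0\rho)+b_0$ in $L^2(\bar\pi)$. Applying (7) to $a_0$ yields
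$$\|v\|_\pi\le\sqrt2\|v\|_{\widehat\pi}+(1+\sqrt2)\|b_0\|_{\bar\pi}+\|a_0\|_\rho\le\sqrt2\|v\|_{\widehat\pi}+7\|a\|_{\bar\rho}.$$
The triangle inequality in $\mathbb R^2$ now gives (9).

*Step 2.* Let $\zeta=\mathcal R_{\widehat\tau}(h\bar\tau)$ with $h\in L^2(\bar\tau)$. Then $\zeta=J(u\bar\tau)$ for $u=h-\zeta\,d\widehat\tau/d\bar\tau$, and $\|u\|_{\bar\tau}\le\|h\|_{\bar\tau}+\|\zeta\|_{\widehat\tau}$. Lemma 1(i) gives $\|\zeta\|_{\widehat\tau}^2\le\|h\|_{\bar\tau}\|\zeta\|_{\bar\tau}$. Hence, by (9),
$$\|\zeta\|_{\bar\tau}\le10\|\zeta\|_{\widehat\tau}+7\|h\|_{\bar\tau}\le\tfrac12\|\zeta\|_{\bar\tau}+57\|h\|_{\bar\tau}.$$
Thus $\|\zeta\|_{\bar\tau}\le114\|h\|_{\bar\tau}$.

*Step 3.* Let $\eta=\mathcal R_\tau\xi$. By Lemma 1(ii), $\mathcal R_{\widehat\tau}\xi=\eta-\mathcal R_{\widehat\tau}\big(\eta(\widehat\tau-\tau)\big)$. The density of $\widehat\tau-\tau$ with respect to $\bar\tau$ lies in $[-1,1]$, so Step 2 completes the proof. ∎

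#### A.3.2 Estimates for One Round

For a function $h$ on $\mathcal Z$, define
$$V(h)=\frac1k\int(1+\ell)h^2\,d\rho+\frac1{k'}\int(1+\ell)h^2\,d\pi .$$

**Lemma 4.** *There are absolute constants $c,c_1$ with the following property. Suppose that*
$$\min\{k/\Lambda_X,\ k'/\Lambda_\Omega\}\ge c_1\log(N\Lambda_X\Lambda_\Omega).\tag{10}$$
*Then, for every fixed $z$ and every fixed bounded $h$,*
$$\mathbb E\|\mathcal R_{\widehat\tau}\delta_z\|_\tau^2\le c\,(1+\ell(z)),\tag{11}$$
$$\mathbb E\big\|\mathcal R_{\widehat\tau}\big(h(\widehat\tau-\tau)\big)\big\|_\tau^2\le cV(h)+\frac{\|h\|_\tau^2}{100N},\qquad cV(h)\le\frac{\|h\|_\tau^2}{100}.\tag{12}$$

*Proof.* Take $c=4\cdot115^2$ and $\delta=(28800\,\Lambda_X^2N)^{-1}$. The last inequality in (12) follows from (5) and (10) if $c_1\ge200c$.

*The event $\mathcal G$.* Apply Proposition 1 of Section A.5 to the vectors $J(\omega_i,\cdot)\in L^2(\rho)$, with $\Lambda=\Lambda_\Omega$. This gives (7). Conditionally on the features, apply it to the vectors $J(x_i,\cdot)\in L^2(\bar\pi)$, with $\Lambda=2\Lambda_X$. This gives (8). For $c_1$ large enough, we obtain $\mathbb P(\mathcal G^c)\le2\delta$. The same bound holds conditionally on any one of the $k+k'$ sample points.

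*Proof of (11).* On $\mathcal G$, use Lemma 3 and $\mathbb E\|\mathcal R_\tau\delta_z\|_{\bar\tau}^2=2\ell(z)$. On $\mathcal G^c$, use the bound $\|\mathcal R_{\widehat\tau}\xi\|_\tau^2\le18\Lambda_X^2|\xi|^2$ from Lemma 1(iii).

*Proof of (12).* Let $\xi=h(\widehat\tau-\tau)$, so that $|\xi|^2\le4\|h\|_{\bar\tau}^2$. The conditional probability bound gives $\mathbb E[\mathbf 1_{\mathcal G^c}\|h\|_{\bar\tau}^2]\le4\delta\|h\|_\tau^2$. Thus $\mathcal G^c$ contributes at most $288\Lambda_X^2\delta\|h\|_\tau^2=\|h\|_\tau^2/(100N)$. By Lemma 3, it remains to show that $\eta=\mathcal R_\tau\xi$ satisfies $\mathbb E\|\eta\|_{\bar\tau}^2\le4V(h)$.

List the sample points as $z_i$, with laws $\theta_i\in\{\rho,\pi\}$ and weights $p_i\in\{1/k,1/k'\}$. Let $z_1$ be an input and $z_2$ a feature. Then $\eta$ is the sum of the independent centered functions
$$\eta_i=p_i\big(h(z_i)\mathcal R_\tau\delta_{z_i}-\mathcal R_\tau(h\theta_i)\big).$$
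Therefore
$$\mathbb E\|\eta\|_\tau^2=\sum_i\mathbb E\|\eta_i\|_\tau^2\le\sum_ip_i^2\int\ell h^2\,d\theta_i\le V(h).$$
By exchangeability, $\mathbb E\|\eta\|_{\widehat\tau}^2=\mathbb E\eta(z_1)^2+\mathbb E\eta(z_2)^2$. Conditioning on $z_i$ gives
$$\mathbb E\eta(z_i)^2=\mathbb E\eta_i(z_i)^2+\sum_{l\ne i}\mathbb E\|\eta_l\|_{\theta_i}^2 .$$
For $i=1,2$ together, the sums on the right contribute at most $V(h)$. Finally, Lemma 1(i) and $p_i\ell(z_i)\le1$ give
$$\mathbb E\eta_i(z_i)^2\le2p_i^2\int(\ell^2+1)h^2\,d\theta_i\le2p_i\int(1+\ell)h^2\,d\theta_i .$$
These two diagonal terms contribute at most $2V(h)$. ∎

#### A.3.3 Estimates for Empirical Error and Random Features Error

**Lemma 5.** *We have $\int(1+\ell)f_\lambda^2\,d\rho\lesssim\lambda^{-\gamma}+\lambda^{2r-1}$ and $\int(1+\ell)v_\lambda^2\,d\pi\lesssim\lambda^{2r-s}$.*

*Proof.* Since $f_\rho-f_\lambda=\lambda L_\lambda^{-1}L^rg$ and $\|L\|\le\kappa^2$, we have $\|f_\lambda-f_\rho\|_\rho\lesssim\lambda^{\min\{r,1\}}$. By (5), the first integral is at most
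$$2\sigma^2(1+\mathcal N(\lambda))+4\Lambda_X\|f_\lambda-f_\rho\|_\rho^2.$$
The last term is $\mathcal O(\lambda^{2r-1})$ for $r\le1$ and $\mathcal O(1)$ for $r>1$. This proves the first bound.

For the second, let $B=\sqrt{1+\ell}\,A^*$, an operator from $L^2(\rho)$ to $L^2(\pi)$. By (4), the integral equals $\lambda\|BL_\lambda^{-1}L^rg\|_\pi^2$. The bounds $|A^*a|\le\kappa\|a\|_\rho$ and $\|A^*L_\lambda^{-1/2}\|\le1$ give
$$\|B\|^2\le\kappa^2(1+\mathcal N(\lambda))\lesssim\lambda^{-\gamma},\qquad\|BL_\lambda^{-1/2}\|^2\le1+\Lambda_\Omega\lesssim\lambda^{-\alpha}.$$

- If $r\le1/2$, then $\|L_\lambda^{-1/2}L^r\|\le\lambda^{r-1/2}$. The integral is $\mathcal O(\lambda^{2r-\alpha})$.
- If $r\ge1$, then $\|L_\lambda^{-1}L^r\|\le\kappa^{2r-2}$. The integral is $\mathcal O(\lambda^{1-\gamma})$.
- If $1/2<r<1$, we interpolate as in [18]. Hölder's inequality for the spectral measure gives $\|L_\lambda^{r-1}u\|\le\|u\|^{2r-1}\|L_\lambda^{-1/2}u\|^{2-2r}$. Taking $u$ in the range of $B^*$ yields $\|BL_\lambda^{r-1}\|\le\|B\|^{2r-1}\|BL_\lambda^{-1/2}\|^{2-2r}$. Since $\|L_\lambda^{-r}L^r\|\le1$, the integral is $\mathcal O(\lambda^{1-(2r-1)\gamma-(2-2r)\alpha})$.

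In each case the exponent equals $2r-s$. ∎

#### A.3.4 Estimates for Local Bias and Variance

**Lemma 6.** *Suppose that $U,M\ge8T$ and that (10) holds for $(k,k')=(k_t,M_t)$ for all $t\le T$. Then*
$$\|\mathbb Ee_T\|_\tau\le\frac\sigma N,\qquad\mathbb E\|e_T\|_\tau^2\lesssim\frac{\lambda^{-\gamma}}n+\lambda^{2r}+\frac{\lambda^{2r-s}}M .$$

*Proof.* The first and third terms of (6) have mean zero. By independence and linearity,
$$\mathbb Ee_t=\mathbb E\,\mathcal R_{\tau_t}\big((\mathbb Ee_{t-1})(\tau_t-\tau)\big).$$
Jensen's inequality and (12) give $\|\mathbb Ee_t\|_\tau\le\frac12\|\mathbb Ee_{t-1}\|_\tau$. Since $\|e_0\|_\tau\le\sigma$ and $2^T\ge N$, the first claim follows.

Put $E_t=\mathbb E\|e_t\|_\tau^2$, and write $V_t$ for $V$ with batch sizes $(k_t,M_t)$. We bound the second moments of the three terms in (6).

- Given $\tau_t$, the first is an average of $n_1$ independent centered vectors. By (11) and (5), its second moment is at most $c\sigma^2(1+\mathcal N(\lambda))/n_1$.
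- For the second, condition on $e_{t-1}$ and apply (12). Its second moment is at most $E_{t-1}/50$.
- Given $(\tau_t,\zeta_{t-1})$, the third is a sum of independent centered vectors. Since $\tau_t$ is independent of $\zeta_{t-1}$, (11) bounds its second moment by $c\,\mathbb EV_t(\zeta_{t-1})\le E_{t-1}/50+2cV_t(\zeta_*)$.

Consequently,
$$E_t\le\tfrac14E_{t-1}+\frac{3c\sigma^2(1+\mathcal N(\lambda))}{n_1}+6cV_t(\zeta_*).$$
Because $U,M\ge8T$ and $U\ge n^*/3$, the batch sizes satisfy $k_t\ge2^{t-T}n/24$ and $M_t\ge2^{t-T}M/8$. Also $k_t\ge1/\lambda$ by (10). Lemma 5 therefore gives
$$V_t(\zeta_*)\lesssim2^{T-t}\Big(\frac{\lambda^{-\gamma}}n+\frac{\lambda^{2r-s}}M\Big)+\lambda^{2r}.$$
Unroll the recursion, using $\sum_{t\le T}4^{t-T}2^{T-t}\le2$ and $4^{-T}E_0\le\sigma^2/N^2$. ∎

### A.4 Proofs of Main Results

From now on $\lambda=N^{-1/(2r+\gamma)}$, so that $1/N\le\lambda^{-\gamma}/N=\lambda^{2r}$.

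**Proof of Theorem 1.** Let $C_M=\int\phi_M\phi_M^\top d\rho$ and $L_M=\frac1M\sum_i\psi(\cdot,\omega_i)\otimes\psi(\cdot,\omega_i)$. These operators have the same nonzero eigenvalues.

Generate the data on a machine by first drawing $n^*$ inputs and then labeling $n$ of them, chosen uniformly without replacement. This does not change the law of the estimator. Condition on the features and the inputs, and put $u_i=\phi_M(\cdot)^\top\widehat C_{M,\lambda}^{-1}\phi_M(x_i)$. Then $\widehat f_j$ is the mean of $y_iu_i$ over the labeled indices. Its conditional expectation is the noise-free ridge solution $\widetilde f_j=\frac1{n^*}\sum_if_\rho(x_i)u_i$.

The vectors $d_i=f_\rho(x_i)u_i-\widetilde f_j$ sum to zero, so $\sum_{i\ne l}\langle d_i,d_l\rangle_\rho\le0$. Hence the cross terms in the conditional variance are nonpositive. That variance is therefore at most
$$\frac{\sigma^2}{nn^*}\sum_i\|u_i\|_\rho^2=\frac{\sigma^2}n\operatorname{Tr}\big(C_M\widehat C_{M,\lambda}^{-1}\widehat C_M\widehat C_{M,\lambda}^{-1}\big)\le\frac{\sigma^2}n\operatorname{Tr}\big(C_M\widehat C_{M,\lambda}^{-1}\big).$$
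Given the features, Proposition 2 with $(\alpha,F)=(1,\kappa^2)$ shows that $\mathbb E\widehat C_{M,\lambda}^{-1}\preceq4C_{M,\lambda}^{-1}$. Concavity gives $\mathbb E\operatorname{Tr}(L_ML_{M,\lambda}^{-1})\le\mathcal N(\lambda)$. The machines are conditionally independent, so
$$\mathbb E\|\widehat f^{\rm com}-f_\rho\|_\rho^2\le\frac{4\sigma^2\mathcal N(\lambda)}N+\mathbb E\|\widetilde f_1-f_\rho\|_\rho^2.\tag{13}$$

(a) Fix the features and draw one more input $x_0$. Let $f^+=w_+^\top\phi_M$, where $w_+$ minimizes $\frac1{n^*}\sum_{i=0}^{n^*}(w^\top\phi_M(x_i)-f_\rho(x_i))^2+\lambda\|w\|^2$. The Sherman–Morrison formula gives
$$(\widetilde f_1-f_\rho)(x_0)=\Big(1+\tfrac1{n^*}\phi_M(x_0)^\top\widehat C_{M,\lambda}^{-1}\phi_M(x_0)\Big)(f^+-f_\rho)(x_0).$$
The factor in parentheses is at most $9/8$. By exchangeability and the optimality of $w_+$,
$$\mathbb E(f^+-f_\rho)^2(x_0)\le\min_w\big\{\|w^\top\phi_M-f_\rho\|_\rho^2+\lambda\|w\|^2\big\}=\lambda\langle f_\rho,L_{M,\lambda}^{-1}f_\rho\rangle_\rho .$$
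By Proposition 2, the expectation of the right side over the features is at most $4\lambda\langle f_\rho,L_\lambda^{-1}f_\rho\rangle_\rho\le4R^2\lambda^{2r}$. Since $4(9/8)^2\le6$, the claim follows from (13).

(b) Let $\widehat\tau=\mu+\widehat\pi$ consist of the $n^*$ inputs and the $M$ features. Then (10) holds, and $\widetilde f_1$ is the $\mathcal X$-component of $\mathcal R_{\widehat\tau}(f_\rho\mu)$. By Lemma 1(ii),
$$\mathcal R_{\widehat\tau}(f_\rho\mu)-\zeta_*=\mathcal R_{\widehat\tau}\big(h(\widehat\tau-\tau)\big),\qquad h=(f_\rho-f_\lambda,\,-v_\lambda).$$
Here $\|h\|_\tau\le2\sigma$ and $\|f_\rho-f_\lambda\|_\rho\le R\lambda^r$. Lemma 5 gives $V(h)\lesssim\lambda^{2r}+\lambda^{2r-s}/M\lesssim\lambda^{2r}$. Now apply (12) and (13). ∎

**Proof of Theorem 2.** Fix $i\le q$ and consider the run with parameter $\lambda/i$. For $C$ large enough, we have $U,M\ge8T$, $k_t\ge n^*/(24T)$ and $M_t\ge M/(8T)$. Both $T$ and $\log(N\Lambda_X\Lambda_\Omega)$ are $\mathcal O(\log N)$. Hence the hypotheses imply (10) in every round.

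The local outputs are independent and identically distributed. By Lemma 6,
$$\mathbb E\Big\|\frac1m\sum_j\widehat f_{j,\lambda/i}-f_{\lambda/i}\Big\|_\rho^2\le\|\mathbb Ee_T\|_\tau^2+\frac1m\mathbb E\|e_T\|_\tau^2\lesssim\lambda^{2r}+\frac{\lambda^{2r-s}}{mM}.\tag{14}$$

Partial fractions give $\sum_ib_i(1+iu)^{-1}=\prod_{i\le q}(1+iu)^{-1}$, and setting $u=0$ shows that $\sum_ib_i=1$. Therefore
$$f_\rho-\sum_ib_if_{\lambda/i}=\prod_{i\le q}(I+iL/\lambda)^{-1}L^rg .$$
The norm of this function is at most $R\lambda^r\sup_{u\ge0}u^r(1+u)^{-q}\le R\lambda^r$. Combine this with (14) by Minkowski's inequality. ∎

**Proof of Theorem 3.** Both parts reduce to Proposition 3. A machine can be given extra bits that it ignores, so we may enlarge the number $k$ of bits.

(a) Put $k=M+\lceil4D\rceil\le M+5D$, $p_0=1/(20kD)$ and $u=p_0^{1/\alpha}$. Let $\rho_X$ be a point mass. For $p\in[p_0,1]$, take
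$$\Omega=\{0,1\},\qquad\pi(\{1\})=p,\qquad\psi(x,\omega)=u^{(1-\alpha)/2}\omega,\qquad y\equiv a:=u^r.$$
The only eigenvalue of $L$ is $\beta=u^{1-\alpha}p\in[u,1]$. Hence $\mathcal N(t)\le\min\{1,1/t\}\le t^{-\gamma}$ and $\|g\|_\rho=(u/\beta)^r\le1$. Moreover,
$$\mathcal N_\infty(t)=\frac{u^{1-\alpha}}{\beta+t}\le\frac{u^{1-\alpha}}{\beta^{1-\alpha}t^\alpha}\le t^{-\alpha}.$$
So all the assumptions hold.

Each output is a number $A_j$ whose law depends on $p$ only through the feature bits. It vanishes when all these bits are zero. Proposition 3 gives $\mathfrak R\ge a^2/16=p_0^{2r/\alpha}/16$.

(b) Put $k=n^*+\lceil4D\rceil$ and $p_0=1/(20kD)$. For $p\in[p_0,1]$, take
$$\mathcal X=\{0,1\},\qquad\rho_X(\{1\})=p,\qquad\psi(x,\omega)=x,\qquad y=ax,\qquad a=\pm p_0^{r-1/2},$$
with $\Omega$ a single point. Common and independent features then coincide. The only nonzero eigenvalue of $L$ is $p$, and $\mathcal N(t)=\mathcal N_\infty(t)=p/(p+t)\le\min\{1,1/t\}$. Also $|y|\le1$ and $\|g\|_\rho=|a|p^{1/2-r}\le1$. So all the assumptions hold.

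Each output has the form $A_jx$, and the excess risk is $p(\widehat a-a)^2$ with $\widehat a=\frac1m\sum_jA_j$. We may assume that $\mathfrak R$ is finite. When all inputs are zero, the observations do not depend on the sign of $a$. Hence one choice of sign gives $|\mathbb E_0\widehat a-a|\ge|a|$. Proposition 3 then yields $\mathfrak R\ge p_0a^2/16=p_0^{2r}/16$. ∎

### A.5 Probabilistic Inequalities

We use the following matrix Bernstein inequality [19, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le H$ and $\sum_i\mathbb EX_i^2\preceq W$. For $t\ge\|W\|^{1/2}+H/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{Tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Ht/3}\Big).\tag{15}$$

In Propositions 1 and 2, $\chi_1,\dots,\chi_k$ are i.i.d. bounded vectors in a separable Hilbert space, $\Sigma=\mathbb E\chi_1\otimes\chi_1$, and $\widehat\Sigma=\frac1k\sum_i\chi_i\otimes\chi_i$.

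**Proposition 1.** *Suppose that $\|(\Sigma+I)^{-1/2}\chi_i\|^2\le\Lambda$ with $\Lambda\ge1$, and that $k\ge67\Lambda\log(16\Lambda/\delta)$ with $\delta\in(0,1)$. Conditionally on any one $\chi_i$, with probability at least $1-\delta$,*
$$|\langle a,(\widehat\Sigma-\Sigma)a\rangle|\le\tfrac12\langle a,(\Sigma+I)a\rangle\qquad\text{for all }a.$$

*Proof.* Put $u_i=(\Sigma+I)^{-1/2}\chi_i$, $\Sigma_0=\mathbb Eu_1\otimes u_1\preceq I$ and $X_i=(u_i\otimes u_i-\Sigma_0)/k$. We need $\|\sum_iX_i\|\le1/2$. This norm is the increasing limit of the norms of finite-dimensional compressions, so it suffices to treat matrices.

The conditioned term has norm at most $\Lambda/k\le1/4$. Apply (15) to the other terms with $t=1/4$, $H=\Lambda/k$ and $W=\frac\Lambda k(\Sigma_0+P)$, where $P$ is a rank-one projection. Then $\Lambda/k\le\|W\|\le2\Lambda/k$ and $\operatorname{Tr}W/\|W\|\le2\Lambda$. The failure probability is at most $16\Lambda e^{-k/(67\Lambda)}\le\delta$. ∎

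**Proposition 2.** *Suppose that $\|\chi_i\|\le\kappa$ and $\langle\chi_i,(\Sigma+tI)^{-1}\chi_i\rangle\le Ft^{-\alpha}$ for all $t>0$, where $F\ge\kappa^2\ge1$ and $\alpha\in(0,1]$. If $k\ge8\alpha^{-1}F\lambda^{-\alpha}$, then $\mathbb E\widehat\Sigma_\lambda^{-1}\preceq4\Sigma_\lambda^{-1}$.*

*Proof.* Let $G_i=(\lambda I+\frac1k\sum_{l\le i}\chi_l\otimes\chi_l)^{-1}$ and $\bar G_i=\mathbb EG_i$. Put
$$\Lambda=F(\lambda/2)^{-\alpha},\qquad\Phi(t)=kt+\Lambda t^\alpha/\alpha,\qquad t_0=\frac\lambda{2\kappa^2},\qquad t_{i+1}=t_i+\frac1{\Phi'(t_i)}.$$
We prove by induction that $\bar G_i\preceq(\frac\lambda2I+t_i\Sigma)^{-1}$. This holds for $i=0$ because $\|\Sigma\|\le\kappa^2$.

Assume it for $i$, and write $\chi=\chi_{i+1}$. Then $k+\langle\chi,\bar G_i\chi\rangle\le k+\Lambda t_i^{\alpha-1}=\Phi'(t_i)$. The Sherman–Morrison formula gives
$$\langle u,G_{i+1}u\rangle=\langle u,G_iu\rangle-\frac{\langle u,G_i\chi\rangle^2}{k+\langle\chi,G_i\chi\rangle}.$$
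Condition on $\chi$ and use the joint convexity of $(a,b)\mapsto a^2/b$. Then average over $\chi$ to obtain
$$\bar G_{i+1}\preceq\bar G_i-\frac{\bar G_i\Sigma\bar G_i}{\Phi'(t_i)}\preceq\Big(\bar G_i^{-1}+\frac\Sigma{\Phi'(t_i)}\Big)^{-1}\preceq\Big(\frac\lambda2I+t_{i+1}\Sigma\Big)^{-1}.$$
The middle step uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. This completes the induction.

Next, $t_i\Phi'(t_i)\ge\Lambda t_0^\alpha\ge1$, so $t_{i+1}\le2t_i$. Hence $\Phi'\ge\Phi'(t_i)/2$ on $[t_i,t_{i+1}]$, which gives $\Phi(t_k)\ge k/2$. On the other hand, $\Phi(1/4)\le k/4+\Lambda/\alpha\le k/2$. Thus $t_k\ge1/4$, and the claim follows. ∎

The last proposition is proved by complex interpolation, a method also used for lower bounds in estimating unseen species [16].

**Proposition 3.** *Let $D=\log(3m)$, $k\ge4D$ and $p_0=1/(20kD)$. Let $A_1,\dots,A_m$ be independent. Suppose that each is obtained from $k$ i.i.d. Bernoulli$(p)$ bits by a randomized rule that does not depend on $p$. Put $\widehat a=\frac1m\sum_jA_j$. If $|\mathbb E_0\widehat a-a|\ge|a|>0$, then*
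$$\sup_{p\in[p_0,1]}\mathbb E_p(\widehat a-a)^2\ge a^2/16 .$$

*Proof.* Scale so that $a=1$, and suppose that the conclusion fails. Then $P(p)=\mathbb E_p\widehat a-1$ is a polynomial with $|P|\le1/4$ on $[p_0,1]$. On that interval we also have
$$\frac1m\sum_j\sqrt{\operatorname{Var}_pA_j}\le\sqrt{m\operatorname{Var}_p\widehat a}\le\sqrt m/4 .$$
Fix $b=D/k\le1/4$ and $p=p_0+b\le1/2$. For $z\in\mathbb C$, let $W_{j,z}=(z/p)^{S_j}\big(\frac{1-z}{1-p}\big)^{k-S_j}$, where $S_j$ is the sum of the bits used for $A_j$. Then $\mathbb E_pW_{j,z}=1$, and
$$P(z)-P(p)=\frac1m\sum_j\mathbb E_p\big[(A_j-\mathbb E_pA_j)W_{j,z}\big],\qquad\mathbb E_p|W_{j,z}|^2=\Big(1+\frac{|z-p|^2}{p(1-p)}\Big)^k.$$
Since $2p(1-p)\ge b$, the Cauchy–Schwarz inequality gives
$$|P(z)|\le\tfrac14\big(1+\sqrt m\,e^{k|z-p|^2/b}\big).$$

The function $H(u)=P\big(p+\frac b2(u+u^{-1})\big)$ is holomorphic for $u\ne0$. On $|u|=1$ we have $|H|\le1/4$. On $|u|=e$ we have $|H|\le\frac14(1+\sqrt m\,e^{D\cosh^21})\le\frac14e^{3D}$. By Hadamard's three-circles theorem, $|H(u)|\le\frac14e^{3D\vartheta}$ whenever $|u|=e^\vartheta$ with $\vartheta\in[0,1]$.

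Choose $\vartheta>0$ with $\cosh\vartheta=1+p_0/b$. Then $\vartheta\le\sqrt{2p_0/b}=1/(\sqrt{10}\,D)$ and $H(-e^\vartheta)=P(0)$. Thus $|P(0)|\le e/4<1$, which contradicts the hypothesis. ∎
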